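\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tT}{\widetilde{\Theta}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Mov}{\mathrm{Mov}}
\newcommand{\Pall}{\Pi_{\mathrm{all}}}

\begin{document}
\title{Online Control against Nonlinear Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
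\maketitle

\begin{abstract}
We consider an \emph{unknown} linear system with Gaussian noise and adversarially changing convex costs, and ask for low regret against \emph{nonlinear} controllers. We give a polynomial-time algorithm with $n^3\sqrt T$ expected regret, where $n$ is the joint dimension of state and control, against the class obtained from disturbance-feedback-controllers by replacing each matrix with an arbitrary Lipschitz map. The same holds for Lipschitz sums of functions of $k$ disturbances each, for every fixed $k$. These classes are infinite-dimensional, yet neither the regret nor the running time is exponential in $n$. This answers a question of Plevrakis and Hazan. In quasi-polynomial time, we obtain the same regret against all strongly stable nonlinear feedback laws, and against all bounded measurable policies of logarithmic memory. Exploration is done by running a known-system method at the vertices of a polytope of models. For a fixed cost, convex or not, this also reduces learning to ordinary planning for any class of strongly stable feedback laws.
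\end{abstract}

\section{Introduction}

This paper is about learning to control a linear system whose costs are convex but not quadratic. The best controller for such costs is usually nonlinear. To our knowledge, however, the existing polynomial-time algorithms for unknown systems and general convex costs compete only with linear controllers.

The state $x_t\in\R^{d_x}$ follows
\begin{equation}
x_{t+1}=A_*x_t+B_*u_t+w_t,\qquad x_1=0,
\end{equation}
where $A_*,B_*$ are unknown and the $w_t$ are independent $N(0,I)$ vectors. At step $t$ the learner sees $x_t$, picks $u_t\in\R^{d_u}$, pays $c_t(x_t,u_t)$, and is then given the convex function $c_t$. Its regret against a class $\Pi$ is
\begin{equation}
R_T(\Pi)=\E\sum_{t=1}^Tc_t(x_t,u_t)-\inf_{\pi\in\Pi}\E\sum_{t=1}^Tc_t(x_t^\pi,u_t^\pi),
\end{equation}
where $(x^\pi_t,u^\pi_t)$ is the trajectory of $\pi$. The standard class consists of the disturbance-feedback-controllers (DFCs) $u_t=\sum_{i=1}^HM_iw_{t-i}$. Plevrakis and Hazan \cite{PH} obtained $n^3\sqrt T$-regret against DFCs in polynomial time, for a fixed known cost and $n=d_x+d_u$. Their paper ends by asking whether regret bounds can be proved for interesting policy classes that are nonlinear and still tractable.

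Our main result gives the same rate, in expectation and for changing costs, against all Lipschitz controllers of the form
\begin{equation}\label{eq:intro}
u_t=\sum_{i=1}^H\pi_i(w_{t-i}),\qquad\text{or more generally}\qquad u_t=\sum_{S\subseteq[H],\ |S|\le k}\pi_S\big((w_{t-i})_{i\in S}\big).
\end{equation}
No parametrization, basis or kernel is assumed for the maps $\pi_S$. The regret does not depend on $k$, and the running time is polynomial for each fixed $k$.

\subsubsection*{Beyond barycentric spanners: exploring an infinite-dimensional class}
There are two obstacles. The first is that a general Lipschitz map on $\R^{d_x}$ has no short description. We run gradient descent in $L^2$ and evaluate an iterate only where it is needed. Each such evaluation calls for evaluations of earlier iterates. For the classes \eqref{eq:intro}, this recursion stays inside a table of polynomial size.

The second obstacle is exploration. The barycentric spanners of \cite{PH} and the optimistic objectives of \cite{CCKa,CCKb} enumerate directions in the policy space, which is now infinite-dimensional. We instead enclose the confidence set of the system in a polytope with $O(n^2)$ vertices, and treat each vertex as if it were the true system. The optimal cost need not be concave in the model, so possibly no vertex is optimistic. We prove that some vertex is optimistic up to the \emph{square} of the diameter of the polytope. An initial phase of order $\sqrt T$ steps makes this error affordable.

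\subsubsection*{The importance of nonlinear policies}
A main use of convex costs is to express constraints, and linear policies handle constraints poorly. Suppose $x_{t+1}=w_t$ is a scalar reference to be followed by a limited actuator, with $c(x,u)=\frac14|u-x|+\frac12(|u|-1)_+$. The best control is $x$ clipped to $[-1,1]$, and any other control loses at least a quarter of its distance from this one. The control of a DFC is Gaussian, so every DFC has regret $\Omega(T)$ against \eqref{eq:intro}. If the limit on the actuator is a hard one, no nonzero DFC is even feasible. Our algorithms respect hard convex constraints on the control at every step.

\subsection{Statement of results.}
We assume that $A_*$ is strongly stable, and treat unstable systems in Section \ref{sec:ext}. Below, $\tO$ hides a polynomial in the stability constants, the memory $H$, the size bound of the policy class and $\log(nT)$. The usual choice of $H$ is $O(\log T)$ for fixed stability constants.

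\begin{theorem}[informal]\label{inf:1}
Algorithm \ref{alg:main} has regret $\tO(n^3\sqrt T)$ against all Lipschitz policies of the form \eqref{eq:intro}, and runs in time $\poly(n)\,(TH^k)^{O(k)}$.
\end{theorem}

\begin{theorem}[informal]\label{inf:2}
In time $\poly(n)\,T^{\poly(H,\log T)}$, Algorithm \ref{alg:main} has regret $\tO(n^3\sqrt T)$ against all bounded measurable functions of the last $H$ disturbances, and against all strongly stable nonlinear feedback laws $u=K(x)$.
\end{theorem}

\begin{theorem}[informal]\label{inf:3}
Fix a Lipschitz cost, not necessarily convex, and any class of strongly stable feedback laws. Regret $\tO(n^3\sqrt T)$ is achievable with $\tO(n^3)$ calls, in expectation, to a planner that optimizes over the class for a known system.
\end{theorem}

The rate $\sqrt T$ is optimal, since linear costs with random signs force it even against two constant policies. We do not claim that the power of $n$ or the running times are optimal. Our bounds are in expectation, whereas those of \cite{PH,CCKb} for linear policies hold with high probability.

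\subsection{Prior Work}
\paragraph{Linear policies:} DFCs were introduced to online control in \cite{ABHKS}. For unknown systems and convex costs, explore-then-commit has $T^{2/3}$-regret, even with adversarial disturbances \cite{HKS,SSH}. With stochastic disturbances, polynomial-time $\sqrt T$-regret is known for fixed costs \cite{PH}, stochastic costs \cite{CCKa} and adversarial costs \cite{CCKb}. The last paper is the closest to ours. We borrow its architecture, in which several gradient learners are combined by an experts algorithm that rarely switches. Its learners correspond to linear bonuses on the policy parameters, while ours correspond to models.

\paragraph{Nonlinear policies:} Kakade et al.\ \cite{KKLOS} prove episodic $\sqrt T$-regret against arbitrary classes, even for nonlinear dynamics. They assume an oracle that optimizes jointly over the policy and the model. For known dynamics there are bounds for wide neural networks near initialization \cite{CMLH}, local regret bounds for parametrized contractive policies \cite{Lin}, and a reduction to online learning over the trajectories of a general class \cite{Xu}. Stochastic control has long used special cases of \eqref{eq:intro} with a basis fixed in advance \cite{HCL,SB}. With adversarial contexts, regret against Lipschitz maps has an exponent that tends to one with the dimension \cite{HM}. We avoid this because the disturbances are independent of the costs and can be simulated.

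\paragraph{Gradient methods on policies:} Zhang and Jaillet \cite{ZJ} evaluate stochastic gradient iterates on demand in multistage stochastic programs with a known model. Their cost is exponential in the number of iterations or in the number of stages. In our use of this idea the exponent is governed by $k$. Simulated ``ghost'' contexts are common in contextual bandits \cite{NO}, and our distance penalty follows \cite{CO}.

\paragraph{Optimism:} Enumerating the vertices of a confidence polytope goes back to linear bandits \cite{DHK}, where the loss is linear in the model. Thompson sampling for quadratic costs is analyzed by linearizing the cost in the model \cite{AL,Kargin}. Comparing two systems through a Gaussian change of measure is as in \cite{KKLOS}.

\subsection{Paper Organization}
Section \ref{sec:setup} sets up the problem. Section \ref{sec:warm} treats a known system and explains the running time. Section \ref{sec:main} proves Theorem \ref{inf:1} and the part of Theorem \ref{inf:2} on feedback laws. Section \ref{sec:all} proves the rest of Theorem \ref{inf:2}, and Theorem \ref{inf:3}. Section \ref{sec:ext} contains extensions, and standard estimates are in the Appendix.

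\section{Notation, assumptions and policy class}\label{sec:setup}

\paragraph{Notation.} We write $z_t=(x_t,u_t)$ and call $\Theta=(A\ B)$ a \emph{model}, so that $x_{t+1}=\Theta_*z_t+w_t$. Norms are Euclidean for vectors and tuples of vectors, and spectral for matrices. The space $L^2$ is taken under the standard Gaussian measure. We assume $T\ge2$. The symbol $\tO(1)$ denotes a quantity bounded by a fixed polynomial in $\kappa,\beta,\gamma^{-1},G,H,\log(nT)$, independently of $k$, and $\tT(1)$ denotes a sufficiently large such quantity. We write $a\lesssim b$ for $a\le\tO(1)\,b$. Running time counts real arithmetic operations, random draws and oracle calls.

A random vector $X$ is \emph{moderate} if $(\E\|X\|^p)^{1/p}\lesssim\sqrt{pn}$ for all $p\ge1$. A standard Gaussian vector of dimension $\tO(n)$ is moderate. So is a linear combination of moderate vectors whose coefficients have total norm $\tO(1)$, and so is the maximum of $T$ moderate norms. For moderate $X$ there is a number $Z_0\lesssim\sqrt n$ with
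\begin{equation}\label{eq:tail}
\Pr(\|X\|>Z_0)\le T^{-3},\qquad \E(\|X\|-Z_0)_+\le1/T.
\end{equation}

\begin{assumption}\label{as:sys}
For known $\kappa,\beta\ge1$ and $\gamma\in(0,1]$, we have $\|B_*\|\le\beta$ and $\|A_*^i\|\le\kappa^2(1-\gamma)^i$ for all $i\ge0$.
\end{assumption}
\begin{assumption}\label{as:cost}
The costs are convex, $1$-Lipschitz and fixed before the interaction. From the end of step $t$ on, the learner can query the value of $c_t$ and a fixed Borel selection of its subgradient.
\end{assumption}
\begin{assumption}
Controls must lie in a closed convex set $\mU\supseteq[-1,1]^{d_u}$, which may be all of $\R^{d_u}$. The learner can project onto the intersection of $\mU$ with a ball.
\end{assumption}
Assumption \ref{as:sys} is implied by the assumptions of \cite{PH}. We normalize every cost by $c(0)=0$, so that $|c(z)|\le\|z\|$.

\paragraph{Policies.} A \emph{policy of memory $M$} is a Borel map $\pi:(\R^{d_x})^M\to\R^{d_u}$. It plays $\pi(w^{(t)})$, where $w^{(t)}=(w_{t-1},\dots,w_{t-M})$ and $w_s=0$ for $s\le0$. It has \emph{order} $k$ if $\pi(\omega)=\sum_{|S|\le k}\pi_S(\omega_S)$ for some functions $\pi_S$. Fix $G\ge1$, an integer $H\ge2\gamma^{-1}\ln T$, and $1\le k\le H$.

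\begin{definition}
The class $\Pi_k$ consists of all $\mU$-valued policies of memory $H$ and order $k$ that are $G$-Lipschitz and have $\|\pi(0)\|\le G\sqrt n$. The class $\Pall$ consists of all $\mU$-valued policies of memory $H$ with $\sup_\omega\|\pi(\omega)\|\le G\sqrt n$.
\end{definition}
For $\mU=\R^{d_u}$, the class $\Pi_1$ contains the DFCs of \cite{PH}. The next definition extends strong stability to nonlinear feedback.
\begin{definition}
A law $K:\R^{d_x}\to\mU$ is \emph{$(\kappa,\gamma)$-strongly stable} for a model $\Theta$ if it is $\kappa$-Lipschitz, $\|K(0)\|\le\kappa$, and any two closed-loop trajectories driven by a common disturbance sequence satisfy $\|x_{s+i}-x'_{s+i}\|\le\kappa^2(1-\gamma)^i\|x_s-x'_s\|$ for all $i\ge0$.
\end{definition}

Let $\mU_0=\{u\in\mU:\|u\|\le U\}$, where $U=\tT(1)\sqrt n\ge G\sqrt n$ is large enough that
\begin{equation}\label{eq:U}
\E\,\dist(\pi(\omega),\mU_0)\le1/T\qquad\text{for all }\pi\in\Pi_H .
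\end{equation}
This is possible by \eqref{eq:tail}. We write $[\pi]$ for $\pi$ followed by projection onto $\mU_0$.

\paragraph{Surrogate costs.} A model is \emph{tame} if $\|B\|\le2\beta$ and $\|A^i\|\le\kappa^2(1-\gamma/2)^i$ for all $i$. Then $\|A^H\|\le\kappa^2/T$ and $\|A^iB\|\le L:=2\kappa^2\beta$. As in \cite{ABHKS,PH}, for a two-sided sequence $w$ we set
\begin{equation}\label{eq:sur}
z_t(\pi\,|\,\Theta,w)=\Big(\sum_{i=1}^HA^{i-1}\big(B\pi(w^{(t-i)})+w_{t-i}\big),\ \pi(w^{(t)})\Big),\qquad \mC(\pi\,|\,\Theta)=\E\,c\big(z_0(\pi\,|\,\Theta,\eta)\big),
\end{equation}
where the $\eta_s$ are independent $N(0,I)$. We write $\mC_t$ when $c=c_t$. Only $\eta_{-1},\dots,\eta_{-H'}$ matter, where $H'=H+M$. A simulated draw of these vectors is called a \emph{ghost}.

\begin{claim}\label{cl:traj}
Let $\Theta$ be tame, and let $\tilde z_t=(\tilde x_t,\tilde u_t)$, $-H\le t\le0$, be moderate. Suppose that $\tilde x_{t+1}=\Theta\tilde z_t+w_t+e_t$ for $t<0$, and that $\E\|e_t\|$ and $\E\|\tilde u_t-\pi(w^{(t)})\|$ are at most $\epsilon$. Then $\E\|\tilde z_0-z_0(\pi\,|\,\Theta,w)\|\lesssim\epsilon+\sqrt n/T$.
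\end{claim}
\begin{proof}
Compare \eqref{eq:sur} with $\tilde x_0=A^H\tilde x_{-H}+\sum_{i=1}^HA^{i-1}(B\tilde u_{-i}+w_{-i}+e_{-i})$.
\end{proof}

The following routine facts are proved in Appendix \ref{app:trunc}.
\begin{lemma}\label{lem:trunc}
Let $c$ be any $1$-Lipschitz cost.
\begin{enumerate}
\item[(a)] For $\pi\in\Pi_H\cup\Pall$, the true and surrogate trajectories are moderate, and for $t>2H$ we have $|\E c(z_t^\pi)-\mC(\pi\,|\,\Theta_*)|\lesssim\sqrt n/T$.
\item[(b)] Let $G\ge5\kappa^4\beta/\gamma$, and let $K$ be $(\kappa,\gamma/2)$-strongly stable for a tame $\Theta$. Define $\pi_K(\omega)=K(x)$, where $x$ is the state that the closed loop on $\Theta$ reaches from $0$ under the disturbances $\omega_H,\dots,\omega_1$. Then $\pi_K\in\Pi_H$, the trajectory $z^K_t$ of $K$ on $\Theta$ is moderate, and for $t>2H$ we have $|\E c(z_t^K)-\mC(\pi_K\,|\,\Theta)|\lesssim\sqrt n/T$.
\item[(c)] If $\|\Theta-\Theta_*\|\le\gamma/(4\kappa^3)$, then $\Theta$ is tame, and every law that is $(\kappa,\gamma)$-strongly stable for $\Theta_*$ is $(\kappa,\gamma/2)$-strongly stable for $\Theta$.
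\end{enumerate}
\end{lemma}

\section{Warmup: a known system and lazy gradient descent}\label{sec:warm}

Fix a tame model $\Theta$, a memory $M$ with $H\le M\lesssim1$, and an order $1\le m\le M$. Let $\mH_m\subseteq L^2$ be the space of sums of square-integrable functions of at most $m$ of the $M$ disturbances.

We first recall the Hoeffding decomposition \cite{Hoe}. Let $E_s$ integrate out the argument $\omega_s$, and put
\begin{equation}\label{eq:proj}
P_m=\sum_{|R|\le m}\ \prod_{s\in R}(I-E_s)\prod_{s\notin R}E_s=\sum_{|S|\le m}a_S\prod_{s\notin S}E_s,\qquad a_S=\sum_{R\supseteq S,\ |R|\le m}(-1)^{|R|-|S|}.
\end{equation}
Extended to all $R\subseteq[M]$, the first sum is the identity. Its terms with $|R|>m$ annihilate every function of $m$ arguments. So $P_m$ is self-adjoint, maps into $\mH_m$ and fixes $\mH_m$. It is therefore the orthogonal projection onto $\mH_m$. The same algebra applies when $E_s$ sets $\omega_s$ to zero, and gives $\pi(\omega)=\sum_{|S|\le m}a_S\,\pi(\omega_S,0)$ for every $\pi$ of order $m$. Hence a Lipschitz or bounded policy of order $m$ has Lipschitz or bounded components, respectively, and lies in $\mH_m$.

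Let $N=(\sum_S|a_S|)^2$. Then $N\le(2M+1)^{2m}$, and $N=1$ if $m=M$.

\subsubsection*{Lazy Gradient Descent}
Projection onto $\mU_0$ does not preserve the order of a policy, so we penalize the iterates and project only their outputs. Let
\[
F_t(\pi\,|\,\Theta)=\mC_t(\pi\,|\,\Theta)+L(H+1)\,\E\,\dist(\pi(\omega),\mU_0).
\]
Since $c_t$ is $1$-Lipschitz,
\begin{equation}\label{eq:pen}
\mC_t([\pi]\,|\,\Theta)\le F_t(\pi\,|\,\Theta).
\end{equation}
We have $F_t(\pi\,|\,\Theta)=\E\,\phi_t(\pi(\eta^{(0)}),\dots,\pi(\eta^{(-H)});\eta)$, where
\[
\phi_t(p_0,\dots,p_H;\eta)=c_t\Big(\sum_{i=1}^HA^{i-1}(Bp_i+\eta_{-i}),\ p_0\Big)+L\sum_{i=0}^H\dist(p_i,\mU_0)
\]
is convex in $p$. Given the iterate $\pi_t$, let $(g_{t,0}(\eta),\dots,g_{t,H}(\eta))$ be the subgradient of $\phi_t(\cdot\,;\eta)$ that the oracles produce at $p_i=\pi_t(\eta^{(-i)})$. Each block has norm at most $2L$. Let $\eta[i,S,\omega]$ be $\eta$ with the entry $\eta_{-i-s}$ replaced by $\omega_s$ for each $s\in S$.

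\medskip
\begin{algorithm}[H]
\textbf{Input:} model $\Theta$, memory $M$, order $m$.\\
Set $\mu=\sqrt{n/T}$ and start from the zero policy.\\
\For{each step $t$}{
Output $\pi_t$, receive $c_t$, and draw fresh ghosts $\eta^{t,1},\dots,\eta^{t,N}$.\\
Define $\pi_{t+1}=\pi_t-\mu\hat g_t$, where
\begin{equation}\label{eq:ghat}
\hat g_t(\omega)=\sum_{|S|\le m}\frac{a_S}N\sum_{b=1}^N\sum_{i=0}^Hg_{t,i}\big(\eta^{t,b}[i,S,\omega]\big).
\end{equation}
\tcp{Only the ghosts are stored. Values are computed on demand.}
}
\caption{Lazy Gradient Descent}\label{alg:lazy}
\end{algorithm}
\medskip

The term of \eqref{eq:ghat} indexed by $S$ depends only on $\omega_S$. So every iterate is a bounded, everywhere defined member of $\mH_m$.

\begin{theorem}\label{thm:known}
Run Algorithm \ref{alg:lazy} with $\Theta=\Theta_*$, $M=H$, $m=k$, and play $u_t=[\pi_t](w^{(t)})$. The regret is $\tO(\sqrt{nT})$ against $\Pi_k$, and also against all policies of order $k$ in $\Pall$.
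\end{theorem}

\subsection{Proof}
We allow a random duration, since it will be needed later. Let $D=2L(H+1)$.
\begin{lemma}\label{lem:gd}
Suppose Algorithm \ref{alg:lazy} runs on a tame model during a random interval $I\subseteq[T]$ with a fixed first step, and the event $t\in I$ is decided before the ghosts of step $t$ are drawn. Then $\E\|\hat g_t\|_{L^2}^2\le2D^2$ conditionally on the past, and for every $\pi\in\mH_m$,
\[
\E\sum_{t\in I}\big(F_t(\pi_t\,|\,\Theta)-F_t(\pi\,|\,\Theta)\big)\le\frac{\|\pi\|_{L^2}^2}{2\mu}+\mu D^2T.
\]
\end{lemma}
\begin{proof}
Condition on the past, and let $\bar g_t(\omega)=\sum_i\E[g_{t,i}(\eta)\mid\eta^{(-i)}=\omega]$. Its norm is at most $D$ everywhere. Taking expectations in the subgradient inequality for $\phi_t$ gives
\[
F_t(\pi_t\,|\,\Theta)-F_t(\pi\,|\,\Theta)\le\langle\bar g_t,\pi_t-\pi\rangle_{L^2}=\langle P_m\bar g_t,\pi_t-\pi\rangle_{L^2},
\]
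because $\pi_t-\pi\in\mH_m$. For each $\omega$, the vector $\hat g_t(\omega)$ is an average of $N$ independent vectors of norm at most $D\sqrt N$. By \eqref{eq:proj}, their mean is $P_m\bar g_t(\omega)$. Hence $\E\|\hat g_t\|_{L^2}^2\le\|P_m\bar g_t\|_{L^2}^2+D^2\le2D^2$. Finally, expanding $\|\pi_{t+1}-\pi\|_{L^2}^2$ and telescoping gives
\[
\sum_{t\in I}\langle\hat g_t,\pi_t-\pi\rangle_{L^2}\le\frac{\|\pi\|_{L^2}^2}{2\mu}+\frac\mu2\sum_{t\in I}\|\hat g_t\|_{L^2}^2 .
\]
Taking expectations finishes the proof.
\end{proof}

The policy changes from step to step. To account for this, define
\begin{equation}\label{eq:f}
f_t(\eta)=c_t\Big(\sum_{i=1}^HA^{i-1}\big(B[\pi_{t-i}](\eta^{(-i)})+\eta_{-i}\big),\ [\pi_t](\eta^{(0)})\Big).
\end{equation}
Projections are $1$-Lipschitz, so for any fixed policies
\begin{equation}\label{eq:move}
\E_\eta f_t(\eta)\le\mC_t([\pi_t]\,|\,\Theta)+L\sum_{i=1}^H\|\pi_{t-i}-\pi_t\|_{L^2}.
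\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:known}]
The iterates are independent of the disturbances, and the states are moderate. So $\E c_t(z_t)\le\E f_t(\eta)+\tO(\sqrt n/T)$ for $t>H'$. By Lemma \ref{lem:gd}, the last term of \eqref{eq:move} has expectation $\tO(\mu)$. A comparator $\pi$ has $\|\pi\|_{L^2}\lesssim\sqrt n$, and its penalty is $\tO(1/T)$ by \eqref{eq:U}, or zero if $\pi\in\Pall$. Now combine \eqref{eq:pen}, Lemma \ref{lem:gd} and Lemma \ref{lem:trunc}(a). The first $H'$ steps contribute $\tO(\sqrt n)$.
\end{proof}

\subsection{Polynomial running time}
\begin{lemma}\label{lem:time}
During a run of at most $T$ steps, any $O(TH)$ adaptively chosen values $\pi_t(\omega)$ can be computed exactly in total time $\poly(n)\,(TMN)^{O(m)}$.
\end{lemma}
\begin{proof}
Let $\mathcal X$ list all vectors of $\R^{d_x}$ that occur as an entry of a ghost or of a query $\omega$. It has length $O(TM(N+H))$. Write $\pi_t=\sum_S\pi_{t,S}$ according to \eqref{eq:ghat}, and consider a value $\pi_{t+1,S}(\omega_S)$ whose arguments come from $\mathcal X$. Computing it requires $\pi_{t,S}(\omega_S)$ and $N(H+1)$ subgradients. Each subgradient requires $\pi_t$ at $H+1$ windows of a sequence $\eta^{t,b}[i,S,\omega]$, and all entries of that sequence are again in $\mathcal X$. Each of these values of $\pi_t$ is a sum of at most $(M+1)^m$ components.

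So the recursion visits only triples $(t,S,\omega_S)$ with $\omega_S\in\mathcal X^S$. There are at most $(T+1)(M|\mathcal X|+1)^m$ of them. We store each value when it is first computed. Stored values remain valid as $\mathcal X$ grows.
\end{proof}
For $m=1$ this count gives time $\poly(n,M)\,T^2$, and for $m=2$ it gives $\poly(n,M)\,T^3$.

\section{General case for an unknown system}\label{sec:main}

\subsection{Vertex models}
Let $V_t=I+\sum_{s<t}z_sz_s^\top$ and $\widehat\Theta_t=(\sum_{s<t}x_{s+1}z_s^\top)V_t^{-1}$. The \emph{vertex models} at time $\tau$ are the $q=2d_xn$ matrices
\begin{equation}\label{eq:vert}
\{\Theta_1,\dots,\Theta_q\}=\big\{\widehat\Theta_\tau\pm\alpha\,e_ae_b^\top V_\tau^{-1/2}:\ a\in[d_x],\ b\in[n]\big\},\qquad \alpha=\tT(1)\,n^2 .
\end{equation}
Put $\Delta_j=\Theta_j-\Theta_*$. We say that the models \emph{$\delta$-surround} $\Theta_*$ with weights $\lambda$ if $\lambda$ is a probability vector,
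\begin{equation}\label{eq:surround}
\sum_j\lambda_j\Delta_j=0,\qquad\text{and}\qquad\|\Delta_j\|\le\delta\ \text{ for all }j.
\end{equation}
The lemmas below require $0<\delta\le\delta_0$, where $\delta_0=1/(\tT(1)\sqrt n)$. In particular, the models are then tame. Our error terms are of the size
\[
\varepsilon(\delta)=n^{3/2}\delta^2+\sqrt n/T .
\]
We set $T_0=\lceil\tT(1)\,n^5+n^{5/2}\sqrt T\rceil$ and $\delta=4\alpha/\sqrt{T_0}$. The factor in $T_0$ is chosen last, so that $\delta\le\delta_0$ and $T_0\ge H'$. Using $\min(a,b)\le\sqrt{ab}$, we get
\begin{equation}\label{eq:budget}
\sqrt n\,\min(T,T_0)\lesssim n^3\sqrt T,\qquad T\varepsilon(\delta)\lesssim n^3\sqrt T .
\end{equation}

\subsection{Algorithm and main result}
The algorithm trains one copy of Algorithm \ref{alg:lazy} on each vertex, entirely in simulation. It follows the copy with the least perturbed simulated cost. The real observations are used to execute that copy's policy and, from time to time, to rebuild the polytope.

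\medskip
\begin{algorithm}[H]
\textbf{Input:} memory $M$, order $m$.\\
For $t\le\min(T,T_0)$, play $u_t$ uniformly at random from $\{-1,1\}^{d_u}$.\\
\For{$t=T_0+1,\dots,T$}{
\If{$t=T_0+1$ or $\det V_{t-H'}>2\det V_\tau$}{
Start an epoch: set $\tau=t$ and compute the models \eqref{eq:vert}.\\
Start a new copy of Algorithm \ref{alg:lazy} on each $\Theta_j$, with iterates $\pi_{t,j}$.\\
Draw independent exponential variables $\xi_1,\dots,\xi_q$ of mean $\sqrt{nT}$.
}
Let $j_t$ minimize $\sum_{s=\tau}^{t-1}y_{s,j}-\xi_j$ over $j$.\\
Compute the residuals $\hat w_s=x_{s+1}-\Theta_{j_t}z_s$ for $t-M\le s<t$.\\
Play $u_t=[\pi_{t,j_t}](\hat w_{t-1},\dots,\hat w_{t-M})$ and receive $c_t$.\\
Draw a fresh ghost $\eta$ and set $y_{t,j}=c_t\big(z_0([\pi_{t,j}]\,|\,\Theta_j,\eta)\big)$ for all $j$.\\
Pass $c_t$ to every copy.
}
\caption{Vertex Exploration for Control}\label{alg:main}
\end{algorithm}
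\medskip

\begin{theorem}\label{thm:main}
Let $M=3H$ and $2k\le m\le M$. Algorithm \ref{alg:main} plays only controls in $\mU$ and satisfies
\[
R_T(\Pi_k)\le\tO(1)\cdot n^3\sqrt T .
\]
Its running time is $\poly(n)\,(TH^k)^{O(k)}$ if $m=2k$, and $\poly(n)\,(TH)^{O(H)}$ if $m=M$.
\end{theorem}
Taking $k=H$ and applying Lemma \ref{lem:trunc}(a,b) gives the following.
\begin{corollary}
With $H=\lceil2\gamma^{-1}\ln T\rceil$, $G=5\kappa^4\beta/\gamma$ and $m=M=3H$, Algorithm \ref{alg:main} has regret $\tO(n^3\sqrt T)$ against all laws that are $(\kappa,\gamma)$-strongly stable for $\Theta_*$. It runs in time $\poly(n)\,(T/\gamma)^{O(\gamma^{-1}\log T)}$.
\end{corollary}

\subsection{Proof: the key steps}
\subsubsection*{The vertices are optimistic on average}
To imitate a comparator $\pi$ on the model $\Theta_j$, one would feed it the disturbances $w_t+\Delta_jz_t$. The resulting policy can have arbitrarily high order, so Algorithm \ref{alg:lazy} cannot compete with it efficiently. Its linearization in $\Delta_j$ has order $2k$, but for a merely Lipschitz $\pi$ the Taylor remainder need not be of second order. We get around this by smoothing $\pi$ at a scale slightly larger than the shift. The linearization is then almost a \emph{convex combination} of trajectories of $\pi$, and Jensen's inequality replaces the remainder bound.

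\begin{lemma}\label{lem:lift}
Suppose the models $\Theta_j$ $\delta$-surround $\Theta_*$ with weights $\lambda$, and $\delta\le\delta_0$. For every $\pi\in\Pi_k$ there are policies $\tilde\pi_j\in\mH_{2k}$ of memory $3H$, with $\|\tilde\pi_j\|_{L^2}\lesssim\sqrt n$, such that for every convex $1$-Lipschitz cost
\begin{equation}\label{eq:opt}
\sum_j\lambda_j\,\mC(\tilde\pi_j\,|\,\Theta_j)\le\mC(\pi\,|\,\Theta_*)+\tO(\varepsilon(\delta)).
\end{equation}
\end{lemma}
\begin{proof}
Let $w$ and $g$ be independent two-sided standard Gaussian sequences. Write $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ for the inner product and norm restricted to the times $t-2H,\dots,t-1$. The map $z_t^*(w)=z_t(\pi\,|\,\Theta_*,w)$ is $\tO(1)$-Lipschitz for $\|\cdot\|_t$. It has order $k$ with Lipschitz components, and $\|z^*_t(0)\|\lesssim\sqrt n$.

\emph{Construction.} Let $\sigma=\Lambda\sqrt n\,\delta$, where $\Lambda=\tT(1)$ is fixed below and $\delta_0$ is small enough that $\sigma\le1$. Define
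\[
\bar z_t(w)=\E_g\,z^*_t(w+\sigma g),\qquad v_t=\Delta_j\bar z_t(w),\qquad \tilde z_t=\bar z_t(w)+\nabla\bar z_t(w)[v],
\]
where the last term is the directional derivative along the sequence $v$. We suppress the index $j$ for now. The vectors $\bar z_t$ and $\tilde z_t$ are moderate, with constants independent of $\Lambda$. The Lipschitz bound gives
\begin{equation}\label{eq:firstorder}
\E\|\tilde z_t-\bar z_t\|\lesssim\E\|v\|_t\lesssim\sqrt n\,\delta .
\end{equation}
The control part of $\tilde z_t$ is
\[
\tilde u_t=\bar u_t+\sum_{s=t-H}^{t-1}\frac{\partial\bar u_t}{\partial w_s}\,\Delta_j\bar z_s .
\]
This is a time-invariant function $\tilde\pi_j$ of $w_{t-1},\dots,w_{t-3H}$. Smoothing and differentiation preserve order, so each product above has order $2k$. Its components are products of a bounded function and a Lipschitz function. Thus $\tilde\pi_j\in\mH_{2k}$ and $\|\tilde\pi_j\|_{L^2}\lesssim\sqrt n$.

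\emph{Dynamics.} The identity $x^*_t=\sum_{i=1}^HA_*^{i-1}(B_*u^*_{t-i}+w_{t-i})$ holds for every $w$. Smoothing it and differentiating along $v$ gives $\tilde x_t=\sum_{i=1}^HA_*^{i-1}(B_*\tilde u_{t-i}+w_{t-i}+v_{t-i})$. Therefore $\tilde x_{t+1}=\Theta_j\tilde z_t+w_t+e_t$, with
\[
e_t=\Delta_j(\bar z_t-\tilde z_t)-A_*^H(B_*\tilde u_{t-H}+w_{t-H}+v_{t-H}).
\]
By \eqref{eq:firstorder}, $\E\|e_t\|\lesssim\varepsilon(\delta)$. Claim \ref{cl:traj} now yields
\begin{equation}\label{eq:dyn}
\mC(\tilde\pi_j\,|\,\Theta_j)\le\E\,c(\tilde z_0)+\tO(\varepsilon(\delta)).
\end{equation}

\emph{Convexity.} Let $\zeta=z_0^*(w+\sigma g)$ and $Y_j=\langle g,v\rangle_0/\sigma$. Differentiating the Gaussian kernel shows that
\[
\tilde z_0=\E_g[(1+Y_j)\,\zeta].
\]
Let $Y_j'$ be $Y_j$ clipped to $[-1,1]$. By symmetry $\E_gY'_j=0$, so $1+Y_j'$ is a probability density with respect to the law of $g$. Jensen's inequality, the Lipschitz property and $|c(\zeta)|\le\|\zeta\|$ give
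\begin{align}
c(\tilde z_0)&\le\E_g[(1+Y_j')\,c(\zeta)]+\E_g\big[|Y_j-Y_j'|\,\|\zeta\|\big]\notag\\
&\le\E_g[(1+Y_j)\,c(\zeta)]+2\,\E_g\big[|Y_j-Y'_j|\,\|\zeta\|\big].\label{eq:jensen}
\end{align}
Given $w$, the variable $Y_j$ is centered Gaussian with standard deviation at most $\|\bar z\|_0/(\Lambda\sqrt n)$, and $\|\bar z\|_0$ is moderate. We fix $\Lambda$ so that $\Pr(|Y_j|>1)\le T^{-2}$ and $\E Y_j^4\le1$. By H\"older's inequality, the last term of \eqref{eq:jensen} has expectation $\tO(\sqrt n/T)$.

\emph{Averaging.} The variable $Y_j$ is linear in $\Delta_j$, and $\zeta$ does not depend on $j$. So $\sum_j\lambda_jY_j=0$ identically, and \eqref{eq:dyn} and \eqref{eq:jensen} give
\[
\sum_j\lambda_j\,\mC(\tilde\pi_j\,|\,\Theta_j)\le\E\,c(\zeta)+\tO(\varepsilon(\delta)).
\]
Finally, $w+\sigma g$ has the law of $\sqrt{1+\sigma^2}\,w$. Hence $\E c(\zeta)-\mC(\pi\,|\,\Theta_*)\lesssim\sigma^2\,\E\|w\|_0\lesssim n^{3/2}\delta^2$.
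\end{proof}

\subsubsection*{Real costs track simulated costs}
An epoch starting at $\tau$ is \emph{good} if $V_\tau\succeq(T_0/4)I$ and the absolute values of the entries of $X=(\Theta_*-\widehat\Theta_\tau)V_\tau^{1/2}$ sum to at most $\alpha$. This is decided at the start of the epoch. A step is good if it lies in a good epoch. The next lemma is proved in Appendix \ref{app:ls}.
\begin{lemma}\label{lem:ls}
With probability $1-O(1/T)$, every epoch is good.
\end{lemma}
In a good epoch, $X$ is a convex combination of the matrices $\pm\alpha e_ae_b^\top$, and $\|\Delta_jV_\tau^{1/2}\|\le2\alpha$. So the vertex models $\delta$-surround $\Theta_*$, with weights $\lambda$ determined at the start of the epoch. In sums over $t$, the symbols $\lambda_j$ and $\Theta_j$ refer to the epoch of $t$. Let
\[
\Mov=\E\sum_{t\text{ good}}\max_j\|\pi_{t+1,j}-\pi_{t,j}\|_{L^2},
\]
where both policies come from the same copy.

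\begin{lemma}\label{lem:track}
For any deterministic numbers $b_t$ with $|b_t|\lesssim\sqrt n$,
\[
\E\sum_{t=1}^T\big(c_t(z_t)-b_t\big)\le\E\sum_{t\text{ good}}\Big(\sum_j\lambda_j\,\mC_t([\pi_{t,j}]\,|\,\Theta_j)-b_t\Big)+\tO\big(\Mov+n^3\sqrt T\big).
\]
This holds for all $1$-Lipschitz costs. The copies may be replaced by any procedures that produce policies of memory $M$ from $\Theta_j$, past costs and their own randomness.
\end{lemma}
\begin{proof}
All controls have norm at most $U$, so $Z=\max_t\|z_t\|$ is moderate. By \eqref{eq:tail}, every random set of steps $\mathcal T$ satisfies
\begin{equation}\label{eq:few}
\E\sum_{t\in\mathcal T}|c_t(z_t)|\lesssim\sqrt n\,\E|\mathcal T|+1 .
\end{equation}
By Lemma \ref{lem:ls} and \eqref{eq:budget}, the steps that are not good contribute $\tO(n^3\sqrt T)$. The determinant of $V_\tau$ doubles between epochs, so the number $r$ of epochs is at most $1+n\log_2(1+TZ^2)$. Hence $\E r\lesssim n$ and $\E[rZ^2]\lesssim n^2$.

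\emph{Step 1: choosing a vertex.} This is the perturbed-leader argument of \cite{KV}. Condition on the start of a good epoch $I$, and imagine that its simulations continue until time $T$. The resulting losses $y_{t,j}$ are independent of $\xi$, because the simulations never see the real states. The range $\rho_t=\max_jy_{t,j}-\min_jy_{t,j}$ is moderate.

Fix the losses and all $\xi_i$ with $i\ne j$. Up to ties, $j_t=j$ exactly when $\xi_j$ exceeds some threshold, and also $j_{t+1}=j$ if it exceeds that threshold by $\rho_t$. The exponential law is memoryless, so $\Pr(j_{t+1}\ne j_t\mid y)\le\rho_t/\sqrt{nT}$. The epoch thus has $\tO(\sqrt T)$ switches in expectation.

Induction on the length of $I$ gives $\sum_{t\in I}y_{t,j_{t+1}}-\xi_{j_\tau}\le\min_j(\sum_{t\in I}y_{t,j}-\xi_j)$. So, wherever the epoch ends,
\[
\sum_{t\in I}y_{t,j_t}\le\sum_{t\in I}\sum_j\lambda_jy_{t,j}+\max_j\xi_j+\sum_{t=\tau}^T\rho_t\mathbf 1\{j_{t+1}\ne j_t\}.
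\]
The last two terms have expectation $\tO(\sqrt{nT})$. The ghost defining $y_{t,j}$ is drawn after $j_t$, $\pi_{t,j}$ and the event $t\in I$ are decided. Under the expectation we may therefore replace $y_{t,j}$ by its mean. Summing over epochs,
\begin{equation}\label{eq:ftpl}
\E\sum_{t\text{ good}}\mC_t([\pi_{t,j_t}]\,|\,\Theta_{j_t})\le\E\sum_{t\text{ good}}\sum_j\lambda_j\,\mC_t([\pi_{t,j}]\,|\,\Theta_j)+\tO(n^{3/2}\sqrt T).
\end{equation}

\emph{Step 2: the chosen vertex predicts well.} Let $\{\tau,\dots,\tau'\}$ be a good epoch. No new epoch began inside it, so $\det V_{\tau'-H'}\le2\det V_\tau$. Since $\det(I+Q)\ge1+\mathrm{tr}\,Q$ for $Q\succeq0$, this implies $\sum_{\tau\le s<\tau'-H'}\|V_\tau^{-1/2}z_s\|^2\le1$. Using $\delta\le1$ on the remaining steps, we get $\sum_{s=\tau}^{\tau'}\|\Delta_{j_s}z_s\|^2\le4\alpha^2+(H'+1)Z^2$. Thus
\begin{equation}\label{eq:pot}
\E\sum_{s\text{ good}}\|\Delta_{j_s}z_s\|^2\lesssim n^5 .
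\end{equation}

\emph{Step 3: change of measure.} The learned policies may be discontinuous, so we compare the residuals with Gaussian noise in distribution. Call $t$ \emph{regular} if the steps $t-H',\dots,t$ lie in one good epoch and use one index $j$. By Step 1, the expected number of good steps that are not regular is $\tO(n\sqrt T)$. By \eqref{eq:few}, their real costs and their terms on the left of \eqref{eq:ftpl} total $\tO(n^{3/2}\sqrt T)$ in absolute value.

Let $\mathcal G_s$ be generated by $w_1,\dots,w_{s-1}$ and all the internal randomness of the algorithm, past and future. Epochs end on a test delayed by $H'$ steps. So $\mathcal G_{t-H'}$ determines whether $t$ is regular and, if it is, determines $j$, $\Theta_j$ and $\pi_{t-H',j},\dots,\pi_{t,j}$.

Condition on $\mathcal G_{t-H'}$ with $t$ regular. Let $P$ be the law of $\hat w=(\hat w_{t-1},\dots,\hat w_{t-H'})$, where $\hat w_s=x_{s+1}-\Theta_jz_s=w_s-\Delta_jz_s$. Let $P_0$ be the standard Gaussian law. Each $z_s$ is determined by the earlier residuals, so the chain rule gives
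\[
\KL(P\,\|\,P_0)=\frac12\,\E\Big[\sum_{s=t-H'}^{t-1}\|\Delta_jz_s\|^2\ \Big|\ \mathcal G_{t-H'}\Big].
\]
Let $f_t$ be the function \eqref{eq:f} for the model $\Theta_j$ and its policies. Unrolling $x_{s+1}=\Theta_jz_s+\hat w_s$ for $H$ steps shows that $|c_t(z_t)-f_t(\hat w)|\le\kappa^2Z/T$. For the densities, write $p-p_0=(\sqrt p-\sqrt{p_0})(\sqrt p+\sqrt{p_0})$. Cauchy--Schwarz and $\int(\sqrt p-\sqrt{p_0})^2\le\KL(P\,\|\,P_0)$ give
\[
\E_Pf_t-\E_{P_0}f_t\le\sqrt{2\,(\E_Pf_t^2+\E_{P_0}f_t^2)\,\KL(P\,\|\,P_0)} .
\]
Here $|f_t(\hat w)|\lesssim Z$ and $\E_{P_0}f_t^2\lesssim n$. Sum over regular $t$, take expectations, and apply Cauchy--Schwarz again. By \eqref{eq:pot}, the total is $\tO(\sqrt{nT}\cdot\sqrt{n^5})=\tO(n^3\sqrt T)$. Bounding $\E_{P_0}f_t$ by \eqref{eq:move} adds $\tO(\Mov)$, and \eqref{eq:ftpl} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
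Fix $\pi\in\Pi_k$ and let $b_t=\mC_t(\pi\,|\,\Theta_*)$. Condition on the start of a good epoch $I$, and take the policies $\tilde\pi_j$ of Lemma \ref{lem:lift}. Apply \eqref{eq:opt} to $c_t$, and also to the convex cost $\dist(u,\mU_0)$. Together with \eqref{eq:U}, this gives
\[
\sum_j\lambda_jF_t(\tilde\pi_j\,|\,\Theta_j)\le b_t+\tO(\varepsilon(\delta)).
\]
By \eqref{eq:pen} and Lemma \ref{lem:gd},
\[
\E\sum_{t\in I}\Big(\sum_j\lambda_j\,\mC_t([\pi_{t,j}]\,|\,\Theta_j)-b_t\Big)\lesssim\sqrt{nT}+\varepsilon(\delta)\,\E|I| .
\]
There are $\tO(n)$ epochs in expectation, so by \eqref{eq:budget} the sum over good epochs is $\tO(n^3\sqrt T)$. Lemma \ref{lem:gd} also gives $\Mov\le T\mu\sqrt{2qD^2}\lesssim n^{3/2}\sqrt T$, where we bound the maximum by the root of the sum of squares. Lemmas \ref{lem:track} and \ref{lem:trunc}(a) now give the regret bound. Each step queries each copy at $O(H)$ windows, so the running time follows from Lemma \ref{lem:time}.
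\end{proof}

\section{General case for arbitrary policies}\label{sec:all}

Lemma \ref{lem:track} says nothing about the comparator. For a new class, we only need to show again that the vertices are optimistic on average. The tool is the next lemma. A single vertex can be at total variation distance of order $\delta$ from the truth, but their mixture is at distance of order $\delta^2$.

\begin{lemma}\label{lem:mix}
Let $\Delta_j$ and $\lambda$ satisfy \eqref{eq:surround}, and let $\Delta_0=0$. Let $P_j$ be the law of a sequence of length $\tO(1)$ generated by
\[
\omega_t=m_t(\omega_{<t})+\Delta_jh_t(\omega_{<t})+\nu_t ,
\]
where the $\nu_t$ are independent $N(0,I)$ and $m_t,h_t$ are Borel. Suppose that the $h_t$ are moderate under $P_0$, and that a real function $f$ is moderate under $P_0$ and every $P_j$. Then $\sum_j\lambda_j\E_{P_j}f\le\E_{P_0}f+\tO(\varepsilon(\delta))$.
\end{lemma}
\begin{proof}
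We have $\ln(dP_j/dP_0)=\sum_t\langle\Delta_jh_t,\omega_t-m_t\rangle-\frac12\sum_t\|\Delta_jh_t\|^2$. The first sum vanishes when averaged with the weights $\lambda$. By convexity of the exponential,
\[
\sum_j\lambda_j\frac{dP_j}{dP_0}\ge\exp\Big(-\frac{\delta^2}2\sum_t\|h_t\|^2\Big)\ge1-\frac{\delta^2}2\sum_t\|h_t\|^2 .
\]
The total variation distance between $\sum_j\lambda_jP_j$ and $P_0$ equals $\E_{P_0}(1-\sum_j\lambda_j\,dP_j/dP_0)_+$, which is therefore $\tO(n\delta^2)$. Truncating $f$ as in \eqref{eq:tail} finishes the proof.
\end{proof}

\subsection{All measurable policies}
\begin{theorem}\label{thm:all}
With $m=M=2H\lceil\log_2T\rceil$, Algorithm \ref{alg:main} satisfies $R_T(\Pall)\le\tO(n^3\sqrt T)$ and runs in time $\poly(n)\,(TH)^{O(H\log T)}$.
\end{theorem}
\begin{proof}
Here $\mH_m=L^2$. So the proof of Theorem \ref{thm:main} applies once we find, for each $\pi\in\Pall$, policies $\tilde\pi_j$ of memory $M$ with values in $\mU_0$ that satisfy \eqref{eq:opt}. We feed $\pi$ the shifted disturbances, and add a little noise so that the resulting process forgets its past.

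Let $w$, $g$ and $z_t^*=(x_t^*,u_t^*)$ be as in the proof of Lemma \ref{lem:lift}. We have $\|z_t^*(\omega)\|\lesssim\sqrt n+\|\omega\|_t$. By \eqref{eq:tail} there is $Z_1\lesssim\sqrt n$ such that $\E(\|z^*_t(\omega)\|-Z_1)_+\le1/T$ for every random sequence with $\|\omega_s\|\le\|w_s\|+\|g_s\|+1$. Let $h_t(\omega)$ be the projection of $z_t^*(\omega)$ onto the ball of radius $Z_1$. Let $\sigma=\sqrt{8H}\,\delta Z_1$, which is at most $1$ by the choice of $\delta_0$. For a vertex $j$ and a starting time $s$, set $\omega^s_t=0$ for $t<s$, and
\[
\omega^s_t=\sqrt{1-\sigma^2}\,w_t+\sigma g_t+\Delta_jh_t(\omega^s)\qquad(t\ge s).
\]
Define $\tilde\pi_j(w^{(t)})=\E_g\,u_t^*(\omega^{t-M})$. This policy has memory $M$ and takes values in $\mU_0$.

\emph{Forgetting.} Given $w$, consecutive blocks of $2H$ entries of $\omega^s$ form a Markov chain. The laws of the next block, given two different current blocks, have KL divergence at most $2H(2\delta Z_1)^2/(2\sigma^2)=1/2$. By Pinsker's inequality, they are within $1/2$ in total variation. After $\lceil\log_2T\rceil$ blocks the distance is at most $1/T$. Now let $\omega=\omega^{-H-M}$ and $\tilde z_t=\E_g\,z_t^*(\omega)$. It follows that $\|\tilde u_t-\tilde\pi_j(w^{(t)})\|\le2U/T$ for $-H\le t\le0$.

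\emph{Dynamics.} Average the identity $x^*_{t+1}=\Theta_*z_t^*+\omega_t-A_*^H(B_*u^*_{t-H}+\omega_{t-H})$ over $g$. For $-H\le t<0$ we get $\tilde x_{t+1}=\Theta_j\tilde z_t+w_t+e_t$, where
\[
e_t=(\sqrt{1-\sigma^2}-1)\,w_t+\Delta_j\E_g(h_t-z_t^*)-A_*^H\E_g(B_*u_{t-H}^*+\omega_{t-H}).
\]
Thus $\E\|e_t\|\lesssim\varepsilon(\delta)$. By Claim \ref{cl:traj} and Jensen's inequality,
\[
\mC(\tilde\pi_j\,|\,\Theta_j)\le\E\,c(z_0^*(\omega))+\tO(\varepsilon(\delta)).
\]
The vectors $\sqrt{1-\sigma^2}\,w_t+\sigma g_t$ are independent $N(0,I)$. So Lemma \ref{lem:mix} applies with $m_t=0$ and $f=c(z_0^*(\omega))$. Since $\E_{P_0}f=\mC(\pi\,|\,\Theta_*)$, this proves \eqref{eq:opt}.
\end{proof}

\subsection{Any class that admits a planner}
In this subsection we replace Assumption \ref{as:cost} by a single known $1$-Lipschitz cost $c$, which need not be convex. Let $\mathcal K$ be any class of feedback laws, and let $J(K\,|\,\Theta)$ be the upper limit of the expected average cost of $K$ on $\Theta$.

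An \emph{$\epsilon$-planner} takes a model $\Theta$ and returns a feedback law. Its guarantee applies when $\Theta$ is tame and some member of $\mathcal K$ is $(\kappa,\gamma/2)$-strongly stable for it. The output must then be $(\kappa,\gamma/2)$-strongly stable for $\Theta$, and its cost $J(\cdot\,|\,\Theta)$ must exceed that of any such member by at most $\epsilon$. The output need not belong to $\mathcal K$.

\begin{theorem}\label{thm:plan}
Let $H=M=\lceil2\gamma^{-1}\ln T\rceil$ and $G=5\kappa^4\beta/\gamma$. In Algorithm \ref{alg:main}, replace copy $j$ by the unchanging policy $\pi_{K_j}$ of Lemma \ref{lem:trunc}(b), where $K_j$ is the output of an $\epsilon$-planner on $\Theta_j$. The regret against the members of $\mathcal K$ that are $(\kappa,\gamma)$-strongly stable for $\Theta_*$ is at most $\tO(n^3\sqrt T)+\epsilon T$. The expected number of planner calls is $\tO(n^3)$.
\end{theorem}
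\begin{proof}
Fix such a member $K$ and a good epoch. By Lemma \ref{lem:trunc}(c), $K$ is $(\kappa,\gamma/2)$-strongly stable for each $\Theta_j$. Lemma \ref{lem:trunc}(b), \eqref{eq:U}, \eqref{eq:pen} and the planner's guarantee give
\[
\mC([\pi_{K_j}]\,|\,\Theta_j)\le J(K_j\,|\,\Theta_j)+\tO(\sqrt n/T)\le J(K\,|\,\Theta_j)+\epsilon+\tO(\sqrt n/T).
\]
By Lemma \ref{lem:trunc}(b) again, on each $\Theta_j$ and on $\Theta_*$ the average cost of $K$ is within $\tO(\sqrt n/T)$ of $\E c(z^K_{2H+1})$. The states of $K$ on $\Theta_j$ obey $x_{t+1}=\Theta_*z_t+\Delta_jz_t+w_t$ with $z_t=(x_t,K(x_t))$. So Lemma \ref{lem:mix} gives
\[
\sum_j\lambda_jJ(K\,|\,\Theta_j)\le J(K\,|\,\Theta_*)+\tO(\varepsilon(\delta)).
\]
Apply Lemma \ref{lem:track} with $b_t=J(K\,|\,\Theta_*)$ and $\Mov=0$, and then \eqref{eq:budget} and Lemma \ref{lem:trunc}(b). Each epoch makes $q\le2n^2$ calls, and there are $\tO(n)$ epochs in expectation.
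\end{proof}
The planner always receives the original cost and a single model. It is never asked to handle an exploration bonus or to search over models.

\section{Extensions}\label{sec:ext}
\paragraph{Unstable systems:} Suppose $\mU=\R^{d_u}$, and the learner knows a matrix $K_0$ with $\|K_0\|\le\kappa$ such that $A_*+B_*K_0$ satisfies Assumption \ref{as:sys}. Substituting $u=K_0x+u'$ gives a stable system with convex $(1+\kappa)$-Lipschitz costs. Theorems \ref{thm:main} and \ref{thm:all} then hold against the policies $u_t=K_0x_t+\pi(w^{(t)})$. A $(\kappa,\gamma)$-strongly stable law $K$ becomes the $(2\kappa,\gamma)$-strongly stable law $K-K_0$, so such laws are still covered.

\paragraph{Other disturbance laws:} Section \ref{sec:warm} uses only that the disturbances are independent, identically distributed, moderate and can be sampled. Theorem \ref{thm:known} therefore holds for every such law. Our proofs for unknown systems do use the Gaussian density.

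\section{Summary and open questions}
We obtained $n^3\sqrt T$-regret for an unknown system against nonparametric classes of nonlinear controllers. The running time is polynomial for policies of fixed order, and quasi-polynomial for all policies of logarithmic memory. For a fixed cost, any class of strongly stable laws that admits efficient planning also admits efficient learning.

Several questions remain. First, for fixed stability constants, can one compete with all strongly stable feedback laws in polynomial time? Second, can the Lipschitz condition be removed from Theorem \ref{thm:main} while keeping the time polynomial? Theorem \ref{thm:known} does so when the system is known. Third, what is achievable when the disturbance law is unknown and has no density?

\begin{thebibliography}{99}\small
\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
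\bibitem{AL} M. Abeille and A. Lazaric. Improved regret bounds for Thompson sampling in linear quadratic control problems. ICML, 2018.
\bibitem{ABHKS} N. Agarwal, B. Bullins, E. Hazan, S. Kakade and K. Singh. Online control with adversarial disturbances. ICML, 2019.
\bibitem{CCKa} A. Cassel, A. Cohen and T. Koren. Efficient online linear control with stochastic convex costs and unknown dynamics. COLT, 2022.
\bibitem{CCKb} A. Cassel, A. Cohen and T. Koren. Rate-optimal online convex optimization in adaptive linear control. NeurIPS, 2022.
\bibitem{CMLH} X. Chen, E. Minasyan, J. D. Lee and E. Hazan. Provable regret bounds for deep online learning and control. arXiv:2110.07807, 2021.
\bibitem{CO} A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
\bibitem{DHK} V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
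\bibitem{HKS} E. Hazan, S. Kakade and K. Singh. The nonstochastic control problem. ALT, 2020.
\bibitem{HM} E. Hazan and N. Megiddo. Online learning with prior knowledge. COLT, 2007.
\bibitem{Hoe} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 1948.
\bibitem{HCL} P. Hokayem, D. Chatterjee and J. Lygeros. On stochastic model predictive control with bounded control inputs. CDC, 2009.
\bibitem{KKLOS} S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi and W. Sun. Information theoretic regret bounds for online nonlinear control. NeurIPS, 2020.
\bibitem{KV} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. System Sci.} 71, 2005.
\bibitem{Kargin} T. Kargin, S. Lale, K. Azizzadenesheli, A. Anandkumar and B. Hassibi. Thompson sampling achieves $\tilde O(\sqrt T)$ regret in linear quadratic control. COLT, 2022.
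\bibitem{Lin} Y. Lin, J. Preiss, E. Anand, Y. Li, Y. Yue and A. Wierman. Online adaptive policy selection in time-varying systems: no-regret via contractive perturbations. NeurIPS, 2023.
\bibitem{NO} G. Neu and J. Olkhovskaya. Efficient and robust algorithms for adversarial linear contextual bandits. COLT, 2020.
\bibitem{PH} O. Plevrakis and E. Hazan. Geometric exploration for online control. NeurIPS, 2020.
\bibitem{SSH} M. Simchowitz, K. Singh and E. Hazan. Improper learning for non-stochastic control. COLT, 2020.
\bibitem{SB} J. Skaf and S. Boyd. Nonlinear Q-design for convex stochastic control. \emph{IEEE Trans. Automat. Control} 54, 2009.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Xu} Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.
\bibitem{ZJ} J. Zhang and P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392, 2025.
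\end{thebibliography}

\appendix
\section{Truncation and stability: Proof of Lemma \ref{lem:trunc}}\label{app:trunc}
(a) The controls are moderate, and since $\sum_i\|A_*^i\|\le\kappa^2/\gamma$, so are the states. For $t>2H$, the surrogate $z_t(\pi\,|\,\Theta_*,w)$ involves only disturbances with positive indices. Apply Claim \ref{cl:traj}, shifted in time, with $\epsilon=0$.

For (b) and (c), consider a law that is $(\kappa,1-\rho)$-strongly stable. Changing one disturbance at a time shows that any two of its trajectories satisfy
\begin{equation}\label{eq:iss}
\|x_i-x_i'\|\le\kappa^2\rho^i\|x_0-x_0'\|+\kappa^2\sum_{l<i}\rho^{i-1-l}\|w_l-w_l'\| .
\end{equation}

(b) Take $\rho=1-\gamma/2$. By \eqref{eq:iss}, $\pi_K$ is $(2\kappa^3/\gamma)$-Lipschitz. The constant disturbance $-BK(0)$ keeps the state at zero. Comparing with this trajectory shows that $z_t^K$ is moderate and that $\|\pi_K(0)\|\le\kappa+4\kappa^4\beta/\gamma\le G$. So $\pi_K\in\Pi_H$. For $t>H$, strong stability gives $\|K(x^K_t)-\pi_K(w^{(t)})\|\le\kappa^3\|x^K_{t-H}\|/T$. Claim \ref{cl:traj} gives the conclusion.

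(c) Let $\Delta=\Theta-\Theta_*$ and $\rho=1-\gamma$. Take two trajectories of $K$ on $\Theta$ with common disturbances $w$. They are trajectories on $\Theta_*$ with disturbances $w_l+\Delta z_l$ and $w_l+\Delta z'_l$. Let $d_i=\|x_i-x_i'\|$, so that $\|z_i-z'_i\|\le2\kappa d_i$. Then \eqref{eq:iss} gives
\[
d_i\le\kappa^2\rho^id_0+\frac\gamma2\sum_{l<i}\rho^{i-1-l}d_l ,
\]
and induction yields $d_i\le\kappa^2(\rho+\gamma/2)^id_0$. The case $K=0$, together with $\|B\|\le\beta+1$, shows that $\Theta$ is tame. \qed

\section{Least-Squares: Proof of Lemma \ref{lem:ls}}\label{app:ls}
We may assume $T_0<T$. We use two known results.
\begin{itemize}
\item \cite[Theorem 1]{APS}. Let $m_s\in\R^n$ be predictable, let $\epsilon_s$ be adapted, conditionally centered and conditionally $1$-subgaussian, and put $W_t=I+\sum_{s\le t}m_sm_s^\top$. With probability at least $1-p$, for all $t$,
\begin{equation}\label{eq:self}
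\Big\|W_t^{-1/2}\sum_{s\le t}\epsilon_sm_s\Big\|^2\le\ln\det W_t+2\ln(1/p).
\end{equation}
\item \cite[Theorem 4.6.1]{Ver}. Let a $T'\times n$ matrix have independent, centered, isotropic rows of subgaussian norm $O(1)$. With probability at least $1-2e^{-s^2}$, its least singular value is at least $\sqrt{T'}-O(\sqrt n+s)$.
\end{itemize}
By \eqref{eq:tail}, $\max_t\|z_t\|\lesssim\sqrt n$ with probability at least $1-1/T$. On this event, every log-determinant below is $\tO(n)$.

We have $(\widehat\Theta_\tau-\Theta_*)V_\tau^{1/2}=(\sum_{s<\tau}w_sz_s^\top-\Theta_*)V_\tau^{-1/2}$ and $\|\Theta_*\|\le\kappa^2+\beta$. Apply \eqref{eq:self} to each row with $p=1/(nT)$. For all $\tau$, every row then has Euclidean norm $\tO(\sqrt n)$. So the absolute values of the entries sum to $\tO(n^2)$, which is at most $\alpha$.

For $2\le t\le T_0$, write $z_t=m_t+\nu_t$ with $m_t=(\Theta_*z_{t-1},0)$ and $\nu_t=(w_{t-1},u_t)$. The $\nu_t$ are independent and isotropic, with independent $1$-subgaussian entries, and $m_t$ is predictable. Let $W=I+\sum_tm_tm_t^\top$ and $S=\sum_tm_t\nu_t^\top$. Completing the square gives
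\[
V_{T_0+1}\succeq W+S+S^\top+\sum_t\nu_t\nu_t^\top\succeq\sum_t\nu_t\nu_t^\top-S^\top W^{-1}S .
\]
With probability $1-O(1/T)$, \eqref{eq:self} applied to each column of $S$ gives $\|S^\top W^{-1}S\|\lesssim n^2$, and the singular value bound gives $\sum_t\nu_t\nu_t^\top\succeq(T_0/2)I$. By the choice of $T_0$, we conclude that $V_\tau\succeq V_{T_0+1}\succeq(T_0/4)I$ in every epoch. \qed

\end{document}
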